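# A Greedy Tree for the Single-Sink Buy-at-Bulk Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *single-sink buy-at-bulk* (SSBB) problem, cables chosen from $K$ types are to be laid in an undirected graph, at least cost, so that every demand can reach a common root along one path. In the *divisible* problem (DSSBB), a demand may use several paths. Jothi and Raghavachari gave randomized algorithms with expected approximation ratios 145.6 for SSBB and 65.49 for DSSBB. We give a short proof of both results with a single algorithm, which assigns random levels to the demands and then attaches them greedily to a growing tree. No demand is split or redistributed. A self-contained analysis gives expected ratio 120 for both problems. With the 1.55-approximation for Steiner trees as a subroutine, the same analysis gives 63. These ratios are not the best known; the contribution is the proof.

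## 1 Introduction

An instance of the *single-sink buy-at-bulk* (SSBB) problem consists of a connected undirected graph $G=(V,E)$ with lengths $c_e\ge 0$, a root $r$, and a set $D$ of *demands*, where $v\in D$ must ship $d_v>0$ units to $r$. Capacity is sold in $K$ types of cable. One cable of type $i$ carries $u_i>0$ units and costs $\sigma_i>0$ per unit length, and an edge may hold any number of cables of any types. We seek a cheapest installation that carries all demands at once, each along a single path. Dropping the single-path requirement gives the *divisible* problem, DSSBB.

Salman, Cheriyan, Ravi and Subramanian [13] initiated the study of approximation algorithms for these problems. Guha, Meyerson and Munagala [7] obtained the first constant ratio, and Talwar [14] lowered it to 216. Gupta, Kumar and Roughgarden [8] gave a sampling algorithm for DSSBB that works in stages. Each stage samples the current demands, gathers them, redistributes them over a tree into equal bundles, and sends the bundles back to random sources to preserve an invariant. Jothi and Raghavachari [10] showed how to redistribute without splitting a demand, which gave their main result, a ratio of 145.6 for SSBB. They also obtained 65.49 for DSSBB. Refinements of the staged method reached 24.92 for DSSBB (Grandoni and Italiano [5]), and then about 20.4 for DSSBB and twice that for SSBB (Grandoni and Rothvoß [6]).

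Goel and Post [4] took another route, which handles all concave cost functions at once. They solve a sequence of rent-or-buy problems, prune the solutions until their costs are geometrically spaced, and join the survivors using the shallow-light trees of Khuller, Raghavachari and Young [11]. Two inductions then control the cost that accumulates across layers. Recently, Zhao and Xiao [15] combined this construction with sampling, in work on facility location. For one sink, their analysis gives a ratio below 116.

In this paper, we give a randomized algorithm for SSBB whose expected cost is at most 120 times the DSSBB optimum. Its only subroutines are shortest paths and minimum spanning trees. Each demand chooses its parent once, by a greedy rule, and the inequality expressing that choice does nearly all the work. Summed along a tour, it bounds the fixed cost of the cables. Summed along a chain of nearest samples, it bounds the cost of the flow. These two sums replace the redistribution and the invariants of [8, 10], and also the shallow-light subroutine and the inductions of [4]. Using the same Steiner tree algorithm as [10], we then lower the ratio to 63 for both problems. We do not treat the sharper DSSBB constants that [10] lists for small fixed $K$.

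Several ingredients are borrowed. The rounding of cable types follows [7, 8], and Lemma 1 is the sampling argument of [8]. Routing through nodes of increasing level, and the geometric sum that ends Lemma 4, appear in the online algorithms of Gupta, Ravi, Talwar and Umboh [9]. Our attachment rule is a level-weighted form of the Prim–Dijkstra rule of Alpert et al. [1]. We apply it in the order of a tree traversal, the order used to construct shallow-light trees [3, 11]. Shifting the rounding grid is a standard device; see, for example, [2]. What we add is the observation that this rule, applied in this order, handles all cable types together, with a loss that does not compound from level to level.

## 2 Preliminaries

We may assume that $r\notin D$. Let $c(v,w)$ be the shortest-path distance in $G$, and let $c(v,S)=\min_{w\in S}c(v,w)$. We install cables on *links* $vw$ of length $c(v,w)$, each standing for a shortest path. A route made of links is a walk in $G$, and shortening it to a simple path increases no load.

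**Trees.** Suppose that a tree of length $L$, made of edges or links, contains $v_0=r$. Let $v_1,\dots,v_n$ be some of its other vertices, listed in the order in which a depth-first search from $r$ first meets them. The search crosses each tree edge twice, so

$$\sum_{i=1}^n c(v_{i-1},v_i)\le 2L. \tag{1}$$

For a set $S\ni r$, let $\mathrm{St}(S)$ be the least length of a tree containing $S$. A tree containing $S$ is *$\rho$-approximate* if its length is at most $\rho\,\mathrm{St}(S)$. By (1), a minimum spanning tree of the links on $S$ is 2-approximate.

**Cables.** Let $\delta_i=\sigma_i/u_i$. Carrying $x$ units on cables of type $i$ costs $\lceil x/u_i\rceil\sigma_i\le\sigma_i+\delta_i x$ per unit length.

Fix $t>0$; for the main result, $t=1$ will do. Round each $\sigma_i$ and $\delta_i$ up to the nearest point of the grid $\{3^n t:n\in\mathbb Z\}$, and call the results $\hat\sigma_i$ and $\hat\delta_i$. Repeatedly discard a type whose two rounded values are both at least those of another remaining type. Let $(a_1,b_1),\dots,(a_m,b_m)$ be the pairs $(\hat\sigma_i,\hat\delta_i)$ of the survivors, in order of increasing first entry, and call the $j$th survivor *cable $j$*. No surviving pair dominates another, so

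$$a_{j+1}\ge 3a_j\quad\text{and}\quad b_{j+1}\le b_j/3\qquad(1\le j<m). \tag{2}$$

For every original type $i$, some cable $k$ has $a_k\le\hat\sigma_i$ and $b_k\le\hat\delta_i$.

**The optimum.** Fix an optimal DSSBB solution OPT for the original cable types, and decompose the flow of each demand into simple paths. Its cost $C^*$ is a lower bound for both problems. Let $x_e$ be its total flow through edge $e$. *All sums over $e$ range over the edges with $x_e>0$.*

Among the types that OPT installs on $e$, let $i(e)$ be one with the least $\delta_i$. Per unit length of $e$, OPT pays at least $\sigma_{i(e)}$. It also pays at least $\delta_{i(e)}x_e$, since each unit of capacity on $e$ costs at least $\delta_{i(e)}$. Hence

$$\sum_e c_e\big(\sigma_{i(e)}+\delta_{i(e)}x_e\big)\le 2C^*. \tag{3}$$

The following lemma is the rent-or-buy analysis of Gupta, Kumar and Roughgarden, in the form that we need. We include its proof.

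**Lemma 1 (Sampling Lemma, after [8]).** *Let $0<p<\infty$. Let $S$ consist of $r$ together with each $v\in D$ independently with probability $\min(1,pd_v)$. Then*

$$\mathbf E[\mathrm{St}(S)]\le\sum_e c_e\min(1,px_e)\qquad\text{and}\qquad \mathbf E\Big[\sum_{v\in D}d_v\,c(v,S)\Big]\le\frac 2p\,\mathbf E[\mathrm{St}(S)].$$

*Proof.* Independently of $S$, let each demand pick one of its paths in OPT, with probability proportional to the flow on that path. The paths picked by the sampled demands connect $S$. If $v$ sends $x_{e,v}$ units through $e$, then $v$ is sampled and picks a path through $e$ with probability at most $px_{e,v}$. So $e$ is used with probability at most $\min(1,px_e)$, which proves the first bound.

For $v\in D$, the distance $y_v=c(v,S\setminus\{v\})$ is independent of the event $v\in S$. We claim that

$$p\,d_v\,\mathbf E[c(v,S)]\le\mathbf E[y_v\mathbf 1_{v\in S}].$$

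If $pd_v\ge1$, the left side is zero. Otherwise $\mathbf{Pr}[v\in S]=pd_v$, and the claim follows from $c(v,S)\le y_v$. Now list $S$ in depth-first order along an optimal Steiner tree. Each $y_v$ with $v\in S\setminus\{r\}$ is at most the distance from $v$ to its predecessor, so (1) gives $\sum_{v\in S\setminus\{r\}}y_v\le2\,\mathrm{St}(S)$. Summing the claim over $D$ proves the second bound. ∎

## 3 The Algorithms

Section 3.1 presents the algorithm and proves the main result. Section 3.2 chooses $t$ and $\rho$ more carefully to obtain the bound for the divisible problem.

### 3.1 The SSBB Problem

For $2\le j\le m$, let $p_j=b_{j-1}/a_j$. These rates decrease with $j$. The algorithm grows a tree $T$ of links. Each vertex $v$ of $T$ receives a permanent label $h(v)$, the rounded cost per unit of flow of its path to the root.

**S1.** Draw independent uniform numbers $U_v\in[0,1]$ for $v\in D$. Let $S_1=D\cup\{r\}$, let $S_{m+1}=\{r\}$, and let
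$$S_j=\{r\}\cup\{v\in D:U_v\le p_jd_v\}\qquad(2\le j\le m).$$
Then $S_1\supseteq\dots\supseteq S_{m+1}$. The vertices of $D_j=S_j\setminus S_{j+1}$ form *level $j$*.

**S2.** For each $j\le m$, find a $\rho$-approximate tree containing $S_j$, and list $D_j$ in its depth-first order from $r$. These trees serve only to order the vertices.

**S3.** Start with $T=\{r\}$ and $h(r)=0$. For $j=m,m-1,\dots,1$, take the vertices $v\in D_j$ in the listed order. Attach $v$ to a vertex $q$ already in $T$ that minimizes
$$h(q)+2b_j\,c(v,q).$$
Set $\ell_v=c(v,q)$ and $h(v)=h(q)+b_j\ell_v$.

**S4.** Route every demand along its path to $r$ in $T$. On the link from $v\in D_j$ to its parent, install just enough copies of cable $j$ to carry the flow.

The algorithm runs in polynomial time, and every demand follows a single path. If the link from $v\in D_j$ to its parent carries $f_v$ units, it costs at most $a_j\ell_v+b_j\ell_vf_v$. Charging the second term to the demands that use the link, we see that the total cost $C$ satisfies

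$$C\le\sum_{j=1}^m a_j\sum_{v\in D_j}\ell_v+\sum_{v\in D}d_v\,h(v). \tag{4}$$

The minimum in Step S3 equals $h(v)+b_j\ell_v$. Thus, for every $v\in D_j$ and every vertex $w$ that entered $T$ before $v$,

$$h(v)-h(w)+b_j\ell_v\le 2b_j\,c(v,w). \tag{5}$$

The next two lemmas bound the two parts of (4) by telescoping (5). Both hold for every outcome of Step S1.

**Lemma 2.** *For $1\le j\le m$, we have $\sum_{v\in D_j}\ell_v\le4\rho\,\mathrm{St}(S_j)$.*

*Proof.* Let $v_1,\dots,v_n$ be the list of $D_j$, and let $v_0=r$. Sum (5) over the pairs $(v,w)=(v_i,v_{i-1})$ and apply (1):

$$h(v_n)+b_j\sum_{i=1}^n\ell_{v_i}\le2b_j\sum_{i=1}^n c(v_{i-1},v_i)\le4\rho\,b_j\,\mathrm{St}(S_j).$$

The lemma follows because $h(v_n)\ge0$. ∎

**Lemma 3.** *For every $v\in D$, we have $h(v)\le\frac83\sum_{j=2}^{m+1}b_{j-1}\,c(v,S_j)$.*

*Proof.* Choose vertices $s_j\in S_j$ nearest to $v$, starting with $s_1=v$ and keeping $s_{j+1}=s_j$ whenever $s_j\in S_{j+1}$. Then $s_{m+1}=r$. If $s_j\ne s_{j+1}$, then $s_j\in D_j$, and $s_{j+1}$ entered $T$ before $s_j$. In that case (5) gives

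$$h(s_j)-h(s_{j+1})\le2b_j\,c(s_j,s_{j+1})\le2b_j\big(c(v,S_j)+c(v,S_{j+1})\big).$$

This also holds trivially if $s_j=s_{j+1}$. Sum over $j=1,\dots,m$. The left sides add up to $h(v)$. On the right, $c(v,S_1)=0$, and $c(v,S_{m+1})$ has coefficient $2b_m$. For $2\le j\le m$, the coefficient of $c(v,S_j)$ is $2(b_{j-1}+b_j)\le\frac83b_{j-1}$, by (2). ∎

**Lemma 4.** *The expected cost satisfies*

$$\mathbf E[C]\le(6\rho+8)\sum_e c_e\big(\hat\sigma_{i(e)}+\hat\delta_{i(e)}x_e\big).$$

*Proof.* Put $b_0=a_{m+1}=\infty$, and for $1\le j\le m+1$ let

$$B_j=\sum_e c_e\min(a_j,\,b_{j-1}x_e).$$

For $2\le j\le m$, Lemma 1 with $p=p_j$ gives

$$a_j\,\mathbf E[\mathrm{St}(S_j)]\le B_j\qquad\text{and}\qquad b_{j-1}\,\mathbf E\Big[\sum_{v\in D}d_v\,c(v,S_j)\Big]\le2B_j.$$

The first bound also holds for $j=1$, because the edges used by OPT connect $S_1$. The second also holds for $j=m+1$, because $\sum_v d_v\,c(v,r)\le\sum_e c_ex_e$. Substituting Lemmas 2 and 3 in (4), we obtain

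$$\mathbf E[C]\le\Big(4\rho+\frac{16}3\Big)\sum_{j=1}^{m+1}B_j.$$

Now fix an edge $e$, and take a cable $k$ with $a_k\le\hat\sigma_{i(e)}$ and $b_k\le\hat\delta_{i(e)}$. By (2),

$$\sum_{j=1}^{m+1}\min(a_j,\,b_{j-1}x_e)\le\sum_{j=1}^k a_j+\sum_{j=k}^m b_jx_e\le\frac32\,(a_k+b_kx_e).$$

Multiplying by $c_e$ and summing over $e$ proves the lemma, since $\frac32\big(4\rho+\frac{16}3\big)=6\rho+8$. ∎

**Theorem 1.** *With $t=1$ and minimum spanning trees in Step S2, the algorithm returns an SSBB solution of expected cost at most $120\,C^*$. In particular, SSBB has a randomized polynomial-time algorithm with expected approximation ratio less than 145.6.*

*Proof.* Here $\rho=2$, and rounding multiplies each $\sigma_i$ and $\delta_i$ by at most 3. Lemma 4 and (3) give $\mathbf E[C]\le20\cdot3\cdot2\,C^*$. ∎

### 3.2 The DSSBB Problem

Our solution is also feasible for DSSBB, and $C^*$ is the optimum of that problem, so only the constant needs attention. We use one outside result: Robins and Zelikovsky [12] find a $1.55$-approximate Steiner tree in polynomial time in any undirected graph with non-negative lengths.

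**Theorem 2.** *Run the algorithm with $\rho=1.55$ once for each $t\in\{\sigma_1,\dots,\sigma_K,\delta_1,\dots,\delta_K\}$, and keep the cheapest solution. It routes every demand along a single path and has expected cost at most $63\,C^*$. In particular, both DSSBB and SSBB have a randomized polynomial-time algorithm with expected approximation ratio less than 65.49.*

*Proof.* Let $\Phi(t)$ be the sum over $e$ in the statement of Lemma 4. Consider first $t=3^\theta$, with $\theta$ uniform in $[0,1)$. Rounding then multiplies any fixed positive number by $3^s$, where $s$ is uniform in $[0,1)$. This factor has mean $2/\ln3$. By (3), some $t$ therefore satisfies $\Phi(t)\le(4/\ln3)\,C^*$.

Decrease this $t$ continuously, if necessary, until the grid first contains one of the numbers $\sigma_i,\delta_i$. No rounded value increases, so neither does $\Phi$. The resulting grid is one of those that we try. By Lemma 4, the run on that grid has expected cost at most

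$$(6\cdot1.55+8)\cdot\frac4{\ln3}\,C^*=\frac{69.2}{\ln3}\,C^*\le63\,C^*,$$

and the cheapest run costs no more. ∎
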